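\documentclass[oneside,a4paper,12pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bA}{\mb{A}}\newcommand{\bB}{\mb{B}}\newcommand{\bC}{\mb{C}}
\newcommand{\bD}{\mb{D}}\newcommand{\bE}{\mb{E}}\newcommand{\bF}{\mb{F}}
\newcommand{\bG}{\mb{G}}\newcommand{\bI}{\mb{I}}\newcommand{\bJ}{\mb{J}}
\newcommand{\bK}{\mb{K}}\newcommand{\bL}{\mb{L}}\newcommand{\bM}{\mb{M}}
\newcommand{\bP}{\mb{P}}\newcommand{\bQ}{\mb{Q}}\newcommand{\bR}{\mb{R}}
\newcommand{\bS}{\mb{S}}\newcommand{\bT}{\mb{T}}\newcommand{\bU}{\mb{U}}
\newcommand{\bV}{\mb{V}}\newcommand{\bW}{\mb{W}}\newcommand{\bX}{\mb{X}}
\newcommand{\bY}{\mb{Y}}\newcommand{\bZ}{\mb{Z}}
\newcommand{\bu}{\mb{u}}\newcommand{\bv}{\mb{v}}\newcommand{\bw}{\mb{w}}
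\newcommand{\bO}{\bs{\Omega}}\newcommand{\bt}{\bs{\theta}}
\newcommand{\zero}{\mb{0}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Globally Convergent Learning Rules for Coupled Principal Component
Analysis with Optimal Convergence Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Coupled learning rules estimate eigenvectors and eigenvalues of an
$n\times n$ covariance matrix together. They are designed so that all
eigenvalues of their Jacobian lie near $-1$. M\"oller's Lagrange-Newton rule
for arbitrary eigenpairs is locally stable, and it meets this goal if
consecutive eigenvalues are well separated. We derive a symmetric coupled rule
for the $m$ leading eigenpairs and prove that it converges from almost every
initial state, at a speed that is not affected by the gaps among the $m$
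leading eigenvalues. Given a bound $\lambda_{m+1}\le\rho\lambda_m$, the rule
keeps all eigenvalues of the Jacobian within distance
$(1-\sqrt{1-\rho})/(1+\sqrt{1-\rho})$ of $-1$. No rule that is affine in the
covariance matrix can guarantee a smaller distance with fewer than $n(n+1)/2$
state variables. We also determine the global behavior of the original rule,
which fails on an open set of initial states.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

In most learning rules for principal component analysis (PCA), the
convergence speed differs widely between directions in state space. The
fastest direction limits the learning rate and the slowest one determines the
learning time. Coupled rules \citep{MK04} address this speed-stability problem
by estimating the eigenvalues along with the eigenvectors and using them in an
approximate Newton descent. In the ideal case, all eigenvalues of the Jacobian
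at the solution are $-1$.

\citet{M22} obtained coupled rules by applying Newton's method to a
Lagrangian. His main result concerns a hierarchical rule for eigenpair $p$
which uses the $p-1$ preceding eigenpairs. The desired fixed point is an
attractor, and the Jacobian there has the eigenvalues
\begin{equation}\label{eq_old_spectrum}
-1\qquad\text{and}\qquad \lambda_k/\lambda_p-1\quad(k>p).
\end{equation}
This result has two limitations. It is local, and his simulations show
failures from distant initial states. Moreover, a single pair of close
eigenvalues among the $m$ estimated ones makes the network arbitrarily slow.
He proposes to study modifications for distant initial states, and rules in
which each unit uses all $m$ estimates. A later report explores a line search
experimentally \citep{M26}. For the problem of close eigenvalues in symmetric
rules without coupling, see \citet{M20}.

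Here we remove both limitations. We construct a symmetric coupled rule with
$(2n+1)m$ state variables and a momentum parameter $r\in[0,1)$. For every $r$
it converges to the $m$ leading eigenpairs from almost every initial state
(Theorem~\ref{thm_main}). For $r=0$, all values in \eqref{eq_old_spectrum}
with $k\le m$ are replaced by exactly $-1$. If
$\lambda_{m+1}\le\rho\lambda_m$ and $r$ is set to
\begin{equation}\label{eq_rrho}
r_\rho=\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}}<\rho,
\end{equation}
every eigenvalue $\alpha$ of the Jacobian satisfies $|\alpha+1|\le r_\rho$.
As an example, take $m=2$ and the eigenvalues $1.001,\,1,\,0.5,\dots$ The
slowest decay rate is about $0.001$ for the hierarchical rule, $0.5$ for
$r=0$, and about $0.83$ for $r=r_{1/2}$.

We then show that these speeds cannot be improved (Theorem~\ref{thm_lower}).
Consider any rule that is affine in the covariance matrix and has fewer than
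$n(n+1)/2$ state variables. It cannot guarantee a radius below $r_\rho$. If
its Jacobian has real eigenvalues, it cannot guarantee a better ratio of
slowest to fastest speed than our rule with $r=0$. Finally, we give a global
analysis of the hierarchical rule (Theorem~\ref{thm_old}), which explains the
collapse of the weight vector seen in the simulations.

Several ingredients come from earlier work. Global convergence is known for
the Oja-Brockett flow \citep{YHS01}, whose speeds scale with differences of
eigenvalues. It is also known for a Hebbian/anti-Hebbian network that finds
the principal subspace \citep{LL26}. As in that work, our proof first
establishes asymptotic orthonormality and then uses an energy function. The
closest relative of our rule is the gradient flow on matrices of fixed rank
\citep{D07,FL18}. For $r=0$ and exactly orthonormal weights, our rule reduces
to this flow, written in the coordinates used by perturbation-based
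eigenvector trackers \citep{C94}. We claim no novelty for that special case.
Our treatment of the constraint follows the landing method of \citet{AP22}.
The number $r_\rho$ is the classical heavy-ball factor \citep{P64}, and our
momentum terms resemble the system of \citet{AABR02}. Momentum has been applied
to eigenvalue problems by \citet{X18} and \citet{AVV24}, among others.

Lower bounds of Chebyshev type were proved by \citet{AS16} for optimization
methods whose coefficients are fixed in advance. They also showed that such
methods need prior knowledge in order to accelerate. Coupled rules lie outside
this class, because they learn their coefficients. Our bound allows arbitrary
state-dependent coefficients and arbitrary linear measurements of the
covariance matrix. Its first step, a perturbation in the kernel of the
measurements, is a standard device of information-based complexity
\citep{TWW88}. To our knowledge, this bound and a globally convergent coupled
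rule that attains it are both new.

Like \citet{M22}, we study rules in averaged form and measure speed by the
eigenvalues of the Jacobian. We do not bound the duration of the initial
transient.

Section~\ref{sec_notation} lists the notation. The symmetric rule is derived
in section~\ref{sec_rule} and analyzed in section~\ref{sec_stability}.
Section~\ref{sec_limits} contains the lower bounds, and section~\ref{sec_old}
treats the hierarchical rule. We conclude in section~\ref{sec_conclusion}.
Auxiliary results are collected in the appendix.

\section{Notation}\label{sec_notation}

\textbf{Dimensions and parameters:}
\begin{description}
\setlength{\itemsep}{0pt}
\item[] $n$, $m$: dimension of the data and number of units, $1\le m<n$
\item[] $r$: momentum parameter, $0\le r<1$
\item[] $\rho$: bound on $\lambda_{m+1}/\lambda_m$, $0<\rho<1$
\end{description}
\textbf{Matrices:}
\begin{description}
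\setlength{\itemsep}{0pt}
\item[] $\bC$: positive definite covariance matrix, with eigenvalues
$\lambda_1\ge\dots\ge\lambda_n>0$ and orthonormal eigenvectors
$\bv_1,\dots,\bv_n$
\item[] $\bV_m$, $\bs{\Lambda}_m$: the $m$ leading eigenvectors ($n\times m$)
and eigenvalues (diagonal, $m\times m$)
\item[] $\bW$: weights with columns $\bw_p$, $n\times m$
\item[] $\bY$: momentum variables, $n\times m$
\item[] $\bL$: symmetric matrix of Lagrange multipliers with diagonal elements
$l_p$, $m\times m$
\end{description}
\textbf{Operators:}
\begin{description}
\setlength{\itemsep}{0pt}
\item[] $\langle\bA,\bB\rangle=\tr\{\bA^T\bB\}$, $\|\bA\|$: Frobenius scalar
product and norm
\item[] $\prec$, $\preceq$: definite and semidefinite order of symmetric
matrices
\end{description}
A fixed point is called \emph{stable} if all eigenvalues of its Jacobian have
negative real part. ``Almost every'' and ``null set'' refer to Lebesgue
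measure.

\section{Symmetric Learning Rule}\label{sec_rule}

The first two subsections motivate the rule. The proofs use only its
definition in section~\ref{sec_system}.

\subsection{Criterion and Constraint}

We impose orthonormality on all weight vectors at once, which requires a
symmetric matrix of multipliers:
\begin{equation}
J=\half\tr\{\bW^T\bC\bW\}-\half\tr\{\bL(\bW^T\bW-\bI)\}.
\end{equation}
We abbreviate
\begin{gather}
\bG=\bW^T\bW,\qquad \bP=\bI-\bW\bW^T,\qquad \bR=\bC\bW-\bW\bL,
\label{eq_abbr}\\
\bM=\half(\bW^T\bR+\bR^T\bW)=\bW^T\bC\bW-\half(\bG\bL+\bL\bG).
\label{eq_M}
\end{gather}
The gradient of $J$ has the components $\bR$ and $\half(\bI-\bG)$.

\subsection{Newton Descent}

In a Newton descent, both components decay with unit speed:
\begin{equation}
\bC\dot\bW-\dot\bW\bL-\bW\dot\bL=-\bR,\qquad
\bW^T\dot\bW+\dot\bW^T\bW=\bI-\bG.
\end{equation}
The second equation means $\bW^T\dot\bW=\half(\bI-\bG)+\bO$ with a
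skew-symmetric $\bO$. On the left side of the first equation we approximate
$\bG\approx\bI$ and $\bC\approx\bW\bL\bW^T$. This neglects only those
eigenvalues which no unit estimates. Multiplying by $\bP$, and taking the
symmetric part after multiplying by $\bW^T$, we get
\begin{equation}
\bP\dot\bW\approx\bP\bR\bL^{-1},\qquad
\dot\bL\approx\bM+\bL\bO-\bO\bL.
\end{equation}
The matrix $\bO$ remains free, since $J$ is invariant under rotations of the
units.

\subsection{Learning Rule System}\label{sec_system}

We make two changes. We add momentum to the term $\bP\bR\bL^{-1}$, and we let
this term act through a skew-symmetric matrix so that it does not affect
$\bG$. With \eqref{eq_abbr}, \eqref{eq_M}, and
\begin{equation}
\bX=(1+r)\,\bP\bR\bL^{-1/2},\qquad
\bB=(1+r)\,(\bX+r\bP\bY)\bL^{-1/2},
\end{equation}
the learning rule system is
\begin{subequations}\label{eq_rule}
\begin{align}
\dot\bW&=(\bB\bW^T-\bW\bB^T)\bW+\half\bW(\bI-\bG)+\bW\bO,\label{eq_W}\\
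\dot\bY&=r\bX-(1-r^2)\bY+\bY\bO,\label{eq_Y}\\
\dot\bL&=\bM+\bL\bO-\bO\bL.\label{eq_L}
\end{align}
\end{subequations}
We use two choices of $\bO$.

In the \textbf{matrix form} we set $\bO=\zero$. The state space $\mathcal S$
consists of all $(\bW,\bY,\bL)$ with $\operatorname{rank}\bW=m$ and
$\bL\succ\zero$.

In the \textbf{eigenpair form}, the state space $\mathcal D\subseteq\mathcal S$
consists of the states where $\bL$ is diagonal with $l_1>\dots>l_m>0$. We set
\begin{equation}\label{eq_Omega}
\Omega_{ii}=0,\qquad \Omega_{ij}=\frac{M_{ij}}{l_j-l_i}\quad(i\ne j).
\end{equation}
This is the only skew-symmetric choice that keeps $\bL$ diagonal. Equation
\eqref{eq_L} then becomes the usual eigenvalue update
$\dot l_p=\bw_p^T\bC\bw_p-l_p\bw_p^T\bw_p$.

Both forms are affine in $\bC$, so substituting $\mb{x}\mb{x}^T$ for $\bC$,
with a centered data vector $\mb{x}$, gives an unbiased online update. One
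evaluation needs the product $\bC\bW$ and $O(nm^2)$ further operations. For
$r=0$, the variable $\bY$ can be dropped.

\section{Stability Analysis}\label{sec_stability}

We assume $\lambda_m>\lambda_{m+1}$. We first analyze the matrix form and then
transfer the result to the eigenpair form. For an orthogonal $m\times m$
matrix $\bQ$, we call
\begin{equation}\label{eq_rot}
(\bW,\bY,\bL)\mapsto(\bW\bQ,\bY\bQ,\bQ^T\bL\bQ)
\end{equation}
a \emph{rotation}. It multiplies $\bR,\bX,\bB$ by $\bQ$ from the right and
conjugates $\bG$ and $\bM$. Hence it maps solutions of the matrix form to
solutions.

\subsection{Bounds on the Solutions}

Consider any solution of the matrix form in $\mathcal S$. Since
$\bB\bW^T-\bW\bB^T$ is skew-symmetric, \eqref{eq_W} gives
$\dot\bG=\bG-\bG^2$, and therefore
\begin{equation}\label{eq_G}
\bG(t)^{-1}=(1-e^{-t})\bI+e^{-t}\bG(0)^{-1}.
\end{equation}
Thus $\bG$ and $\bG^{-1}$ are bounded.

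For a constant $c$, the matrix $\bL_c=\bL-c\bI$ obeys
\[
\dot\bL_c=\bW^T(\bC-c\bI)\bW-\half(\bG\bL_c+\bL_c\bG).
\]
Let $\bs\Phi(t,s)$ be the transition matrix of
$\dot{\mb{z}}=-\half\bG(t)\mb{z}$. Variation of constants yields
\[
\bL_c(t)=\bs\Phi(t,0)\bL_c(0)\bs\Phi(t,0)^T
+\int_0^t\bs\Phi(t,s)\bW(s)^T(\bC-c\bI)\bW(s)\bs\Phi(t,s)^T\,ds.
\]
Let $c_->0$ and $c_+$ be the smallest and the largest of all eigenvalues of
$\bC$ and $\bL(0)$. Both terms are positive semidefinite for $c=c_-$ and
negative semidefinite for $c=c_+$. Hence
$c_-\bI\preceq\bL(t)\preceq c_+\bI$.

It follows that $\bX$ is bounded, and by \eqref{eq_Y} so is $\bY$. The
solution stays in a compact subset of $\mathcal S$ and exists for all
$t\ge0$.

\subsection{Limit Points}

We write $\simeq$ for equality up to a term $O(e^{-t})$ whose constant may
depend on the solution. By \eqref{eq_G} we have $\bG\simeq\bI$ and
$\bW^T\bP=(\bI-\bG)\bW^T\simeq\zero$. Both $\bX$ and $\bB$ are products of
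$\bP$ with a bounded matrix, so
\[
\bW^T\bB\simeq\zero,\qquad \bP\bX\simeq\bX,\qquad \bP\bB\simeq\bB,\qquad
\dot\bW\simeq\bB.
\]
Using $\bC\bW=\bR+\bW\bL$, we obtain
\begin{align*}
\frac{d}{dt}\,\half\tr\{\bW^T\bC\bW\}
&\simeq\langle\bR+\bW\bL,\bB\rangle
\simeq\langle\bP\bR,\bB\rangle\\
&=\langle\bX,\bX+r\bP\bY\rangle
\simeq\|\bX\|^2+r\langle\bX,\bY\rangle,\\
\frac{d}{dt}\,\half\|\bY\|^2
&=r\langle\bX,\bY\rangle-(1-r^2)\|\bY\|^2.
\end{align*}
The mixed terms cancel in the difference:
\begin{equation}
\frac{d}{dt}\,\half\left(\tr\{\bW^T\bC\bW\}-\|\bY\|^2\right)
\simeq\|\bX\|^2+(1-r^2)\|\bY\|^2.
\end{equation}
The expression in parentheses is bounded, so $\|\bX\|^2$ and $\|\bY\|^2$ are
integrable over $[0,\infty)$. Their derivatives are bounded, hence both tend
to zero. This implies $\bP\bR\to\zero$, $\bB\to\zero$, and
$\dot\bW\to\zero$.

For $\bK=\bW^T\bC\bW-\bL$ we have $\dot\bL\simeq\bK$. Thus
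$\dot\bK=-\bK+o(1)$, and $\bK\to\zero$. Since
$\bR=\bP\bR+\bW(\bK+(\bI-\bG)\bL)$, every solution satisfies
\begin{equation}\label{eq_limits}
\bG\to\bI,\qquad\bY\to\zero,\qquad\bR\to\zero.
\end{equation}

Consequently the set of fixed points is
$\mathcal F=\{\bG=\bI,\ \bY=\zero,\ \bR=\zero\}$, and every solution
approaches it. In $\mathcal F$, the columns of $\bW$ are an orthonormal basis
of an invariant subspace of $\bC$, and $\bL=\bW^T\bC\bW$. Let the eigenspaces
of $\bC$ have dimensions $d_j$, and let the invariant subspace meet them in
dimensions $m_j$. For fixed numbers $m_j$, these subspaces form a product of
Grassmann manifolds. Hence $\mathcal F$ is a finite disjoint union of compact
manifolds, with dimensions
\begin{equation}\label{eq_dim}
\half m(m-1)+\sum_j m_j(d_j-m_j).
\end{equation}
One of these manifolds, $\mathcal F_0$, consists of the rotations of
$(\bV_m,\zero,\bs\Lambda_m)$.

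\subsection{Eigenvalues of the Jacobian}\label{sec_jacobian}

Let $(\bar\bW,\zero,\bar\bL)\in\mathcal F$. After a rotation, $\bar\bL$ is
diagonal with elements $\bar l_p$. We complete $\bar\bW$ to an orthogonal
matrix by a matrix $\bU$ of eigenvectors, so that $\bC\bU=\bU\mb{N}$ where
$\mb{N}$ is diagonal with elements $\nu_k$. We introduce the coordinates
\[
\bW=\bar\bW(\bI+\bS+\bA)+\bU\bs\Xi,\qquad
\bY=\bar\bW\bs\Gamma+\bU\bs\Upsilon,\qquad
\bL=\bar\bL+\bD,
\]
where $\bS$ and $\bD$ are symmetric and $\bA$ is skew-symmetric. To first
order we have $\bG=\bI+2\bS$ and
\begin{align*}
\bR&=\bar\bW\bigl(\bar\bL(\bS+\bA)-(\bS+\bA)\bar\bL-\bD\bigr)
+\bU(\mb{N}\bs\Xi-\bs\Xi\bar\bL),\\
\bM&=\bar\bL\bA-\bA\bar\bL-\bD,\\
\bX&=(1+r)\,\bU(\mb{N}\bs\Xi-\bs\Xi\bar\bL)\bar\bL^{-1/2},\\
\bB&=(1+r)(\bX+r\bU\bs\Upsilon)\bar\bL^{-1/2},\\
\dot\bW&=\bB-\bar\bW\bS+\bar\bW\bO.
\end{align*}
In both forms this gives $\dot\bS=-\bS$ and
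$\dot{\bs\Gamma}=-(1-r^2)\bs\Gamma$. In the matrix form we get
\begin{equation}
\dot\bA=\zero,\qquad \dot\bD=-\bD+\bar\bL\bA-\bA\bar\bL.
\end{equation}
In the eigenpair form, at a point of $\mathcal F\cap\mathcal D$, the matrix
$\bD$ is diagonal and \eqref{eq_Omega} gives $\bO=-\bA$ to first order. The
differences $\bar l_j-\bar l_i$ cancel, and we get
\begin{equation}
\dot\bA=-\bA,\qquad\dot\bD=-\bD.
\end{equation}
In both forms, the remaining coordinates decouple into pairs. With
$h=1-\nu_k/\bar l_p$,
\begin{equation}
\frac{d}{dt}\begin{pmatrix}\Xi_{kp}\\ \Upsilon_{kp}\end{pmatrix}
=\begin{pmatrix}
-(1+r)^2h & r(1+r)\,\bar l_p^{-1/2}\\
-r(1+r)\,h\,\bar l_p^{1/2} & -(1-r^2)
\end{pmatrix}
\begin{pmatrix}\Xi_{kp}\\ \Upsilon_{kp}\end{pmatrix}.
\end{equation}
The characteristic equation of this block is
\begin{equation}\label{eq_char}
\alpha^2+\bigl((1+r)^2h+1-r^2\bigr)\alpha+(1+r)^2h=0.
\end{equation}
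For $h>0$, both roots have negative real part. For $h=0$, they are $0$ and
$-(1-r^2)$. For $h<0$, they are real and have opposite signs.

On $\mathcal F_0$ we have $h=1-\lambda_k/\lambda_p>0$ with $p\le m<k$. At
every other point of $\mathcal F$, some $h$ is negative. Otherwise the
$\bar l_p$ would be the $m$ largest eigenvalues, and
$\lambda_m>\lambda_{m+1}$ would place the point in $\mathcal F_0$.

Now let $\lambda_{m+1}\le\rho\lambda_m$, so that $1-\rho\le h\le1$ on
$\mathcal F_0$. For $r=0$, the roots of \eqref{eq_char} are $-1$ and $-h$. For
general $r$ we substitute $z=\alpha+1$ and obtain
\begin{equation}
z^2-\bigl(1+r^2-(1+r)^2h\bigr)z+r^2=0.
\end{equation}
For $r=r_\rho$ we have $(1+r)^2(1-\rho)=(1-r)^2$. The coefficient of $z$ then
lies in $[-2r,2r]$, so both roots satisfy $|z|=r_\rho$.

\subsection{Convergence of the Matrix Form}

There are $\sum_j m_j(d_j-m_j)$ pairs $(k,p)$ with $h=0$, and $\bA$
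contributes $\half m(m-1)$ further zero eigenvalues. The number of eigenvalues
on the imaginary axis therefore equals the dimension \eqref{eq_dim}. Moreover,
the spectrum depends only on the numbers $m_j$. Lemma~\ref{lem_nh} thus
applies to each of the manifolds that make up $\mathcal F$.

Every solution approaches exactly one of these disjoint compact manifolds, and
by the lemma it converges to a single point. All manifolds except
$\mathcal F_0$ have a positive eigenvalue. Hence the initial states whose
limit is not in $\mathcal F_0$ form a null set
$\mathcal N_1\subset\mathcal S$.

\subsection{Convergence of the Eigenpair Form}

The eigenpair form has poles at $l_i=l_j$. We show that almost no solution
reaches them.

Let $\varphi_t$ be the flow of the matrix form, and let
$\Delta\subset\mathcal S$ be the set of states where $\bL$ has a repeated
eigenvalue. By Lemma~\ref{lem_nw}, $\Delta$ is a finite union of submanifolds
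of codimension at least two. Every initial state whose solution meets $\Delta$
has the form $\varphi_{-t}(x)$ with $x\in\Delta$. These states lie in finitely
many smooth images of manifolds of dimension at most $\dim\mathcal S-1$. They
form a null set $\mathcal N_2$.

The set $\mathcal N=\mathcal N_1\cup\mathcal N_2$ is invariant under
rotations. The map $\mathrm O(m)\times\mathcal D\to\mathcal S$ defined by
\eqref{eq_rot} is a local diffeomorphism, because simple eigenvalues and their
eigenvectors locally depend smoothly on the matrix. The preimage of
$\mathcal N$ is therefore a null set. It equals
$\mathrm O(m)\times(\mathcal N\cap\mathcal D)$, so $\mathcal N\cap\mathcal D$
is a null set in $\mathcal D$.

Take an initial state in $\mathcal D\setminus\mathcal N$ and solve the matrix
form. Its multiplier matrix has simple eigenvalues at all times. So there is a
smooth orthogonal $\bQ(t)$ with $\bQ(0)=\bI$ that rotates the solution into
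$\mathcal D$. By the product rule, the rotated solution satisfies
\eqref{eq_rule} with $\bO=\bQ^T\dot\bQ$. Its multiplier matrix stays diagonal,
which forces \eqref{eq_Omega}. It is thus the solution of the eigenpair form,
and it exists for all $t\ge0$. Its limit points lie in $\mathcal F_0$ and have
$\bL=\bs\Lambda_m$. If $\lambda_1>\dots>\lambda_m$, there are only finitely
many such points, given by $\bw_p=\pm\bv_p$. The solution converges to one of
them.

The eigenpair form has no additional fixed points. Indeed, at a fixed point
$\bO$ is constant, and rotation by $e^{-t\bO}$ produces a solution of the
matrix form. Along this solution $\|\bG-\bI\|$, $\|\bY\|$, and $\|\bR\|$ are
constant, so they vanish by \eqref{eq_limits}. The fixed points are therefore
the points of $\mathcal F\cap\mathcal D$, which were analyzed in
section~\ref{sec_jacobian}.

Together with the rate in Lemma~\ref{lem_nh}, this proves our main result.

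\begin{theorem}\label{thm_main}
Let $\bC$ be positive definite with $\lambda_m>\lambda_{m+1}$, and let
$0\le r<1$.
\begin{enumerate}
\item[(a)] Every solution of the matrix form exists for all $t\ge0$ and
converges. For almost every initial state in $\mathcal S$, the limit is
$(\bV_m\bQ,\zero,\bQ^T\bs\Lambda_m\bQ)$ with an orthogonal $\bQ$.
\item[(b)] Suppose also that $\lambda_1>\dots>\lambda_m$. For almost every
initial state in $\mathcal D$, the solution of the eigenpair form exists for
all $t\ge0$, and
\[
\bw_p\to\pm\bv_p,\qquad l_p\to\lambda_p\quad(p=1,\dots,m),\qquad
\bY\to\zero.
\]
These fixed points are stable, and all others are saddle points. The
eigenvalues of the Jacobian at the stable fixed points are $-1$, $-1+r^2$, and
the roots of \eqref{eq_char} for $h=1-\lambda_k/\lambda_p$, $p\le m<k$.
\item[(c)] Let $\lambda_{m+1}\le\rho\lambda_m$. For $r=0$, the eigenvalues in
(b) lie in $[-1,-(1-\rho)]$. For $r=r_\rho$, they satisfy
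$|\alpha+1|\le r_\rho$. For almost every initial state, the error in (a) and
(b) is $O(e^{-at})$, for every $a<1-\rho$ in the first case and every
$a<1-r_\rho$ in the second.
\end{enumerate}
\end{theorem}

The bounds on the eigenvalues in (c) involve neither the gaps among
$\lambda_1,\dots,\lambda_m$ nor the ratio $\lambda_1/\lambda_m$. A wrong guess
of $\rho$ affects the speed, but not the convergence.

\section{Limits of the Convergence Speed}\label{sec_limits}

We now ask whether a different criterion, a better approximation of the
Hessian, or additional state variables could give better speeds.

\subsection{General Learning Rules}

A \emph{rule with $N$ variables} is a system
\begin{equation}
\dot\bt=\mb{f}_0(\bt)+\mb{f}_1(\bt)[\bC]
\end{equation}
on an open subset of $\mathbb R^N$, together with a symmetric $n\times n$
output matrix $\bZ(\bt)$. Here $\mb{f}_1(\bt)$ is a linear map from the
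symmetric matrices to $\mathbb R^N$, and $\mb{f}_0$, $\mb{f}_1$, $\bZ$ are
continuously differentiable in $\bt$. We assume no symmetry and no bound on
the computational effort.

Let $\mathcal C_\rho$ be the open set of symmetric matrices with
$\lambda_1>\dots>\lambda_n>0$ and $\lambda_{m+1}<\rho\lambda_m$. Let
$\mathcal K$ be a compact subset of the open left half plane. A rule \emph{has
speeds in $\mathcal K$ on $\mathcal C_\rho$} if, for each
$\bC\in\mathcal C_\rho$,
\begin{itemize}
\item there is a stable fixed point, and
\item at every stable fixed point, $\bZ(\bt)=\bV_m\bs\Lambda_m\bV_m^T$ and all
eigenvalues of the Jacobian lie in $\mathcal K$.
\end{itemize}
The eigenpair form is such a rule, with $N=(2n+1)m$ and $\bZ=\bW\bL\bW^T$. The
sets $\mathcal K$ are given in Theorem~\ref{thm_main}(c).

In the following we fix a rule with $N<n(n+1)/2$ that has speeds in
$\mathcal K$ on $\mathcal C_\rho$.

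\subsection{A Line of Covariance Matrices}

Take $\bC_0\in\mathcal C_\rho$ with $\lambda_m=1$ and a stable fixed point
$\bt_0$ for it. Since $N<n(n+1)/2$, there is a symmetric $\bE\ne\zero$ with
$\mb{f}_1(\bt_0)[\bE]=\zero$. We choose its sign and scale such that its
largest eigenvalue and its spectral norm are both $1$. Then $\bt_0$ is a fixed
point for all matrices $\bC_s=\bC_0+s\bE$, and its Jacobian $\bJ(s)$ is affine
in $s$.

For small $|s|$ we have $\bC_s\in\mathcal C_\rho$, and $\bt_0$ is still
stable. The output $\bZ_0=\bZ(\bt_0)$ must therefore satisfy
$\bC_s\bZ_0=\bZ_0^2$. This implies $\bE\bZ_0=\zero$, so $\bE\bV_m=\zero$,
where $\bV_m$ belongs to $\bC_0$. Only the restriction $\bT_s$ of $\bC_s$ to
the orthogonal complement of the columns of $\bV_m$ depends on $s$. Let $s_*$
be the smallest $s>0$ for which the largest eigenvalue of $\bT_s$ is $1$. It
exists because $\bE$ has a positive eigenvalue. We need two properties.

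\textbf{First property:} \emph{If $\zero\prec\bT_s\prec\rho\bI$ on an interval
containing $0$, then the spectrum of $\bJ(s)$ lies in $\mathcal K$ on this
interval.}

The discriminant of the characteristic polynomial of $\bT_s$ is a polynomial
in $s$ that does not vanish at $0$. So $\bC_s\in\mathcal C_\rho$ on the
interval, with finitely many exceptions. The set of points of the interval
where the spectrum lies in $\mathcal K$ is closed and contains $0$. Near any
of its points, $\bt_0$ remains stable. There the spectrum lies in $\mathcal K$
for all non-exceptional $s$ by assumption, and for the exceptional ones by
continuity. The set is thus also open, and it is the entire interval.

\textbf{Second property:} \emph{The matrix $\bJ(s_*)$ is singular.}

Let $\bu$ be a unit vector in the complement with $\bT_{s_*}\bu=\bu$, and put
$\bF=\bu\bv_m^T+\bv_m\bu^T$. Fix $s$ with $|s|$ small. The implicit function
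theorem gives stable fixed points $\bt(\varepsilon)$ for the matrices
$\bC_s+\varepsilon\bF\in\mathcal C_\rho$, with
\[
\bt(0)=\bt_0,\qquad \bt'(0)=-\bJ(s)^{-1}\mb{b},\qquad
\mb{b}=\mb{f}_1(\bt_0)[\bF].
\]
The output $\bZ(\bt(\varepsilon))$ commutes with $\bC_s+\varepsilon\bF$. Its
derivative $\bZ'$ at $\varepsilon=0$ therefore satisfies
\[
\bC_s\bZ'+\bF\bZ_0=\bZ'\bC_s+\bZ_0\bF.
\]
We apply this to $\bv_m$ and use $\bZ_0\bv_m=\bC_s\bv_m=\bv_m$,
$\bF\bv_m=\bu$, and $\bZ_0\bu=\zero$. We get $(\bI-\bC_s)\bZ'\bv_m=\bu$, hence
$\bu^T\bZ'\bv_m=\bu^T(\bI-\bT_s)^{-1}\bu$. Let $\mb{g}$ be the gradient of
$\bt\mapsto\bu^T\bZ(\bt)\bv_m$ at $\bt_0$. Then
\begin{equation}
-\mb{g}^T\bJ(s)^{-1}\mb{b}=\bu^T(\bI-\bT_s)^{-1}\bu.
\end{equation}
The vectors $\mb{g}$, $\mb{b}$, $\bu$ do not depend on $s$. Both sides are
rational functions of $s$ that agree near $0$, so they are identical. For
$0\le s<s_*$, the matrix $\bI-\bT_s$ is positive definite. By the
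Cauchy-Schwarz inequality, the right side is then at least
$1/\bigl(\bu^T(\bI-\bT_s)\bu\bigr)$, which tends to infinity as $s\to s_*$.
The left side would stay bounded if $\bJ(s_*)$ were invertible.

\subsection{Bounds on the Speed}

Let $0<\delta<1$ and $s_1=\half\rho(1-\delta)$. We choose $\bC_0$ such that
$\lambda_{m+1},\dots,\lambda_n$ lie in $(s_1,\rho-s_1)$. The first property
then applies on $[-s_1,s_1]$. For $s\ge0$, the largest eigenvalue of $\bT_s$
is at least $s_1+s$. Hence $s_1<s_*\le1-s_1$.

Let $q$ be a real polynomial of degree $d$. On $[-s_1,s_1]$, the spectral
radius of $q(\bJ(s))$ is at most $\max_{\mathcal K}|q|$. By the second
property, $q(0)$ is an eigenvalue of $q(\bJ(s_*))$. Lemma~\ref{lem_cheb},
applied in the variable $s/s_1$, gives
\[
|q(0)|\le\bigl(x+\sqrt{x^2-1}\bigr)^d\max_{\mathcal K}|q|,
\qquad x=1/s_1-1.
\]
As $\delta\to0$, we have $x\to2/\rho-1$ and $x+\sqrt{x^2-1}\to1/r_\rho$. We
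conclude that
\begin{equation}\label{eq_poly}
\max_{\alpha\in\mathcal K}|q(\alpha)|\ge r_\rho^{\,d}\,|q(0)|.
\end{equation}
We consider four cases.

In the \textbf{first case}, $\mathcal K$ lies in a disk around $-1$. The
choice $q(\alpha)=1+\alpha$ shows that its radius is at least $r_\rho$.

In the \textbf{second case}, $\mathcal K\subseteq[-b,-a]$ with $0<a<b$. We
take the Chebyshev polynomial $q(\alpha)=T_d\bigl((2\alpha+a+b)/(b-a)\bigr)$.
It is bounded by $1$ on $\mathcal K$, and
$q(0)\ge\half\bigl(y+\sqrt{y^2-1}\bigr)^d$ with $y=(b+a)/(b-a)$. For
$d\to\infty$, \eqref{eq_poly} gives $y\le2/\rho-1$, that is,
$a/b\le1-\rho$.

In the \textbf{third case}, we only know $|\alpha|\le b$ and
$\operatorname{Re}\alpha\le-a$ on $\mathcal K$. We take $q=1+z+z^2$ with
$z=\alpha/(2b)$. Put $x=-\operatorname{Re}z\in[a/(2b),\half]$ and
$y=|z|^2\in[x^2,\tfrac14]$. Then
\[
|q|^2=1-2x+4x^2-y(1-y+2x)
\le1-2x+x^2\left(\tfrac{13}{4}-2x\right)\le1-\tfrac78x.
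\]
Now \eqref{eq_poly} gives $r_\rho^4\le1-7a/(16b)$. With
$1-r_\rho^4\le4(1-r_\rho)\le8\sqrt{1-\rho}$, we get $a/b\le19\sqrt{1-\rho}$.

In the \textbf{fourth case}, one and the same rule has speeds in
$\mathcal K_\rho\subseteq\{\operatorname{Re}\alpha\le-a_\rho\}$ on
$\mathcal C_\rho$ for every $\rho$, with $a_\rho>0$. Here we choose $\bC_0$
with $\lambda_m=1$ and
$\lambda_{m+1},\dots,\lambda_n\in(\half,\tfrac23)$. The construction of
$\bt_0$ and $\bE$ does not involve $\rho$. We have $s_*<\half$, so
$\bT_s\succ\zero$ on $[0,s_*]$. The largest eigenvalue of $\bT_s$ is convex in
$s$, hence it is less than $\tfrac23+s/(3s_*)$ for $0\le s<s_*$. For
$\rho\ge\tfrac23$, the first property therefore applies on $[0,s_\rho]$, where
$s_\rho=s_*-3s_*(1-\rho)$.

Let $\sigma(s)$ be the sum of those eigenvalues of $\bJ(s)$ that tend to zero
as $s\to s_*$. By the second property there is at least one. The function
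$\sigma$ vanishes at $s_*$. It is analytic near $s_*$, since it is the
integral of $z\tr\{(z\bI-\bJ(s))^{-1}\}/(2\pi i)$ over a small circle around
$0$. For $\rho$ close to $1$ we get
$a_\rho\le-\operatorname{Re}\sigma(s_\rho)=O(1-\rho)$.

We have proved the following.

\begin{theorem}\label{thm_lower}
Suppose that a rule with $N<n(n+1)/2$ variables has speeds in $\mathcal K$ on
$\mathcal C_\rho$, and let $0<a<b$.
\begin{enumerate}
\item[(a)] We have $\max_{\alpha\in\mathcal K}|\alpha+1|\ge r_\rho$.
\item[(b)] If $\mathcal K\subseteq[-b,-a]$, then $a/b\le1-\rho$.
\item[(c)] If $|\alpha|\le b$ and $\operatorname{Re}\alpha\le-a$ on
$\mathcal K$, then $a/b\le19\sqrt{1-\rho}$.
\item[(d)] If the same rule has speeds in a compact subset of
$\{\operatorname{Re}\alpha\le-a_\rho\}$ on $\mathcal C_\rho$ for every $\rho$,
with $a_\rho>0$, then $a_\rho=O(1-\rho)$ as $\rho\to1$.
\end{enumerate}
\end{theorem}

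For $m\le n/4$, the eigenpair form has fewer than $n(n+1)/2$ variables. It
attains (a) with $r=r_\rho$ and (b) with $r=0$, both with equality. With
$r=r_\rho$ it also attains (c) up to the constant, since
$(1-r_\rho)/(1+r_\rho)=\sqrt{1-\rho}$. Part (d) shows that a decay rate of
order $\sqrt{1-\rho}$ requires a rule that depends on $\rho$.

The bound on $N$ is sharp. The rule $\dot{\bs\Theta}=\bC-\bs\Theta$, defined
on symmetric matrices whose $m$-th and $(m+1)$-th eigenvalues differ, has
$n(n+1)/2$ variables and the Jacobian $-\bI$. Its output is formed from the
$m$ leading eigenpairs of $\bs\Theta$.

\section{Relation to the Hierarchical Rule}\label{sec_old}

We finally show that the rule of \citet{M22} has to be modified if global
convergence is desired. Let $\lambda_1>\dots>\lambda_n>0$. With the true
preceding eigenpairs, his rule for eigenpair $p$ is
\begin{align*}
\dot\bw&=l^{-1}\bigl(\bC\bw-(\bw^T\bC\bw)\bw\bigr)+\half(\bw^T\bw-1)\bw\\
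&\quad-\sum_{i<p}\bigl((\lambda_i-l)^{-1}+l^{-1}\bigr)
\bv_i\bv_i^T(\bC\bw-l\bw),\\
\dot l&=\bw^T\bC\bw-l\,\bw^T\bw.
\end{align*}

\subsection{Reduction}

Since $\bv_i^T(\bC\bw-l\bw)=(\lambda_i-l)\bv_i^T\bw$, the singularities at
$l=\lambda_i$ are removable. This cancellation already appears in his
computation of the Jacobian. With
$\check\bC=\bC-\sum_{i<p}\lambda_i\bv_i\bv_i^T$, the rule extends smoothly to
all $l>0$ as
\begin{equation}\label{eq_old}
\begin{aligned}
\dot\bw&=l^{-1}\bigl(\check\bC\bw-(\bw^T\bC\bw)\bw\bigr)
+\half(\bw^T\bw-1)\bw,\\
\dot l&=\bw^T\bC\bw-l\,\bw^T\bw.
\end{aligned}
\end{equation}
At $(\bv_q,\lambda_q)$ with $q<p$ we get $\dot\bw=-\bv_q$. These points are
classified as saddle points by \citet{M22}, but they are regular points of the
extended flow.

Let $l(0)>0$ and $\bw(0)\ne\zero$. The states with $\bw=\zero$ are fixed
points, so $\bw(t)\ne\zero$ at all times. We put
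\[
g=\bw^T\bw,\quad \bu=\bw/\sqrt g,\quad \beta=\bu^T\bC\bu,\quad
\check\beta=\bu^T\check\bC\bu\le\beta,\quad \psi=l^2(g-1).
\]
From \eqref{eq_old} we obtain
\begin{equation}\label{eq_scalar}
\dot l=g(\beta-l),\qquad
\dot g=g\left(\frac{2(\check\beta-\beta g)}{l}+g-1\right),\qquad
\dot\psi=-g\bigl(\psi+2l(\beta-\check\beta)\bigr).
\end{equation}
Hence $l$ stays between $\min\{l(0),\lambda_n\}$ and
$\max\{l(0),\lambda_1\}$, and $\psi\le\max\{\psi(0),0\}$. The solution is
bounded and exists for all $t\ge0$.

Moreover, $\bw(t)$ is a positive multiple of
$\exp\bigl(\check\bC\int_0^t l^{-1}\bigr)\bw(0)$. If $\bv_p^T\bw(0)\ne0$, it
follows that $\bu\to\pm\bv_p$ and $\beta,\check\beta\to\lambda_p$.

\subsection{Global Behavior}

Let $\bv_p^T\bw(0)\ne0$, and introduce the time $\tau=\int_0^t g$. If
$\tau\to\infty$, the equations $dl/d\tau=\beta-l$ and
$d\psi/d\tau=-\psi+o(1)$ give $l\to\lambda_p$ and $g\to1$. If $\tau$ stays
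bounded, then $l$ and $\psi$ converge. So $g$ converges, and its limit must be
$0$. In this case $\dot g/g\to2\lambda_p/l_\infty-1$, where $l_\infty$ is the
limit of $l$. This number cannot be positive, so $l_\infty\ge2\lambda_p$.

Conversely, let $l_*>2\lambda_p$. For small $\varepsilon>0$, the number
$\kappa=1-\varepsilon-2\lambda_p/(l_*-\varepsilon)$ is positive. In the region
$g\le\varepsilon$, $|l-l_*|\le\varepsilon$, we use $\check\beta\le\lambda_p$
and get
\[
\dot g\le-\kappa g,\qquad |\dot l|\le(\lambda_1+l_*+\varepsilon)\,g.
\]
All solutions that start sufficiently close to $(\zero,l_*)$ therefore stay in
this region and satisfy $\bw\to\zero$.

Now we restrict the initial state to $\|\bw(0)\|=1$ and $l(0)\le\lambda_1$.
Suppose first that $\lambda_1\le2\lambda_p$, that $\bv_p^T\bw(0)\ne0$, and
that $\tau$ stays bounded. For $p=1$ we have
$l_\infty\le\lambda_1<2\lambda_p$. For $p>1$ we have $\beta<\lambda_1$ at all
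times, and integrating $dl/d\tau=\beta-l$ over a bounded interval gives
$l_\infty<\lambda_1\le2\lambda_p$. Both conclusions contradict
$l_\infty\ge2\lambda_p$.

Suppose instead that $\lambda_1>2\lambda_p$. The solution from
$(\bv_1,\lambda_1)$ has $\bu=\bv_1$, $l=\lambda_1$, and $\dot g=-g(1+g)$. It
enters the neighborhood of $(\zero,\lambda_1)$ found above. By continuous
dependence, so do all solutions that start near $(\bv_1,\lambda_1)$. This
proves the following.

\begin{theorem}\label{thm_old}
Let $\lambda_1>\dots>\lambda_n>0$. Every solution of \eqref{eq_old} with
$l(0)>0$ and $\bv_p^T\bw(0)\ne0$ converges, either to $(\pm\bv_p,\lambda_p)$
or to a point $(\zero,l_\infty)$ with $l_\infty\ge2\lambda_p$. For every such
$\bC$ and every $p$, the second alternative occurs on a nonempty open set of
initial states. Among the initial states with $\|\bw(0)\|=1$ and
$0<l(0)\le\lambda_1$, almost all lead to $(\pm\bv_p,\lambda_p)$ if and only if
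$\lambda_1\le2\lambda_p$.
\end{theorem}

For $p>1$, the hierarchical rule can thus fail even from normalized initial
weights when $\lambda_1\gg\lambda_p$, which is the regime assumed in its
derivation.

\section{Conclusions and Future Work}\label{sec_conclusion}

A Newton descent with a symmetric matrix of Lagrange multipliers leads to a
coupled rule that converges from almost every initial state and whose speed
does not depend on the gaps among the estimated eigenvalues. With momentum,
all eigenvalues of the Jacobian lie within $r_\rho$ of $-1$. The remaining
deviation from the exact Newton speed is unavoidable: a rule that is affine in
the covariance matrix and guarantees less must have as many state variables as
the covariance matrix has independent elements.

Our results concern the averaged equations and asymptotic speeds. The
eigenpair form may need small integration steps when two eigenvalue estimates
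come close to each other, whereas the matrix form has no such poles. It
remains open to bound the transient from a random initial state, and to
analyze the effect of sampling noise in the online version.

\appendix

\section{Lemmata}

\subsection{Manifolds of Fixed Points}

\begin{lemma}\label{lem_nh}
Let $\mathcal M$ be a compact submanifold without boundary that consists of
fixed points of a smooth vector field. Suppose that the Jacobian has the same
eigenvalues at all points of $\mathcal M$, and that exactly $\dim\mathcal M$
of them, counted with multiplicity, lie on the imaginary axis. Then every
solution whose distance to $\mathcal M$ tends to zero converges to a point of
$\mathcal M$. The error is $O(e^{-at})$ whenever all eigenvalues in the open
left half plane have real part less than $-a$. If some eigenvalue has positive
real part, the initial states of these solutions form a null set.
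\end{lemma}

This is the stable manifold theorem for normally hyperbolic manifolds
\citep[Theorem~4.1]{HPS77} in the case of fixed points; see also \citet{A84}.
The solutions in question eventually lie in the local stable manifold of
$\mathcal M$. This $C^1$ manifold is the union of the local stable manifolds
of the individual points, and its codimension is the number of eigenvalues
with positive real part. The initial states lie in its preimages under the
flow at integer times.

\subsection{Repeated Eigenvalues}

\begin{lemma}[\citealp{NW29}]\label{lem_nw}
The real symmetric $m\times m$ matrices whose ordered distinct eigenvalues
have multiplicities $k_1,k_2,\dots$ form a submanifold of codimension
$\sum_j\bigl(\half k_j(k_j+1)-1\bigr)$. In particular, the codimension is at
least two if some $k_j\ge2$.
\end{lemma}

\subsection{Matrix Polynomials}

The next lemma is a matrix version of Chebyshev's classical growth inequality.

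\begin{lemma}\label{lem_cheb}
Let $\bA(s)$ be an $N\times N$ matrix of real polynomials of degree at most
$d$. If its spectral radius is at most $\mu$ on $[-1,1]$, then its spectral
radius at $x\ge1$ is at most $\mu\bigl(x+\sqrt{x^2-1}\bigr)^d$.
\end{lemma}

\begin{proof}
A real polynomial of degree at most $D$ whose absolute value is at most $1$ on
$[-1,1]$ has absolute value at most $T_D(x)\le(x+\sqrt{x^2-1})^D$ at $x\ge1$
\citep{R90}. The polynomial $\tr\{\bA(s)^k\}$ has degree at most $dk$ and is
bounded by $N\mu^k$ on $[-1,1]$. Hence
\[
\bigl|\tr\{\bA(x)^k\}\bigr|\le N\mu^k\bigl(x+\sqrt{x^2-1}\bigr)^{dk}.
\]
If $\alpha_i$ are the eigenvalues of $\bA(x)$, then
$\sum_{k\ge0}\tr\{\bA(x)^k\}z^k=\sum_i(1-\alpha_iz)^{-1}$ has the radius of
convergence $1/\max_i|\alpha_i|$. So
$\max_i|\alpha_i|=\limsup_k|\tr\{\bA(x)^k\}|^{1/k}$, and the claim follows.
\end{proof}

\begin{thebibliography}{99}
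\setlength{\itemsep}{0pt}

\bibitem[Ablin and Peyr\'e(2022)]{AP22}
P.~Ablin and G.~Peyr\'e. Fast and accurate optimization on the orthogonal
manifold without retraction. In \emph{Proc.\ AISTATS}, 2022.

\bibitem[Alimisis et~al.(2024)]{AVV24}
F.~Alimisis, S.~Vary, and B.~Vandereycken. A Nesterov-style accelerated
gradient descent algorithm for the symmetric eigenvalue problem.
arXiv:2406.18433, 2024.

\bibitem[Alvarez et~al.(2002)]{AABR02}
F.~Alvarez, H.~Attouch, J.~Bolte, and P.~Redont. A second-order gradient-like
dissipative dynamical system with Hessian-driven damping.
\emph{J.\ Math.\ Pures Appl.}, 81:747--779, 2002.

\bibitem[Arjevani and Shamir(2016)]{AS16}
Y.~Arjevani and O.~Shamir. On the iteration complexity of oblivious
first-order optimization algorithms. In \emph{Proc.\ ICML}, 2016.
arXiv:1605.03529.

\bibitem[Aulbach(1984)]{A84}
B.~Aulbach. \emph{Continuous and Discrete Dynamics near Manifolds of
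Equilibria}. Lecture Notes in Mathematics 1058. Springer, 1984.

\bibitem[Champagne(1994)]{C94}
B.~Champagne. Adaptive eigendecomposition of data covariance matrices based on
first-order perturbations. \emph{IEEE Trans.\ Signal Processing},
42:2758--2770, 1994.

\bibitem[Driessel(2007)]{D07}
K.~R. Driessel. A globally convergent flow for computing the best low rank
approximation of a matrix. arXiv:math/0702621, 2007.

\bibitem[Feppon and Lermusiaux(2018)]{FL18}
F.~Feppon and P.~F.~J. Lermusiaux. A geometric approach to dynamical model
order reduction. \emph{SIAM J.\ Matrix Anal.\ Appl.}, 39:510--538, 2018.

\bibitem[Hirsch et~al.(1977)]{HPS77}
M.~W. Hirsch, C.~C. Pugh, and M.~Shub. \emph{Invariant Manifolds}. Lecture
Notes in Mathematics 583. Springer, 1977.

\bibitem[Lipshutz and Lipshutz(2026)]{LL26}
D.~Lipshutz and R.~J. Lipshutz. Global stability of a Hebbian/anti-Hebbian
network for principal subspace learning. arXiv:2601.13170, 2026.

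\bibitem[M\"oller(2020)]{M20}
R.~M\"oller. Improved convergence speed of fully symmetric learning rules for
principal component analysis. arXiv:2007.09426, 2020.

\bibitem[M\"oller(2022)]{M22}
R.~M\"oller. Derivation of learning rules for coupled principal component
analysis in a Lagrange-Newton framework. arXiv:2204.13460, 2022.

\bibitem[M\"oller(2026)]{M26}
R.~M\"oller. Exploring an alternative line-search method for Lagrange-Newton
optimization. arXiv:2601.08431, 2026.

\bibitem[M\"oller and K\"onies(2004)]{MK04}
R.~M\"oller and A.~K\"onies. Coupled principal component analysis.
\emph{IEEE Trans.\ Neural Networks}, 15:214--222, 2004.

\bibitem[von Neumann and Wigner(1929)]{NW29}
J.~von Neumann and E.~Wigner. \"Uber das Verhalten von Eigenwerten bei
adiabatischen Prozessen. \emph{Physikalische Zeitschrift}, 30:467--470, 1929.

\bibitem[Polyak(1964)]{P64}
B.~T. Polyak. Some methods of speeding up the convergence of iteration
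methods. \emph{USSR Comput.\ Math.\ Math.\ Phys.}, 4(5):1--17, 1964.

\bibitem[Rivlin(1990)]{R90}
T.~J. Rivlin. \emph{Chebyshev Polynomials}. Wiley, second edition, 1990.

\bibitem[Traub et~al.(1988)]{TWW88}
J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski.
\emph{Information-Based Complexity}. Academic Press, 1988.

\bibitem[Xu et~al.(2018)]{X18}
P.~Xu, B.~He, C.~De~Sa, I.~Mitliagkas, and C.~R\'e. Accelerated stochastic
power iteration. In \emph{Proc.\ AISTATS}, 2018.

\bibitem[Yoshizawa et~al.(2001)]{YHS01}
S.~Yoshizawa, U.~Helmke, and K.~Starkov. Convergence analysis for principal
component flows. \emph{Int.\ J.\ Appl.\ Math.\ Comput.\ Sci.}, 11:223--236,
2001.

\end{thebibliography}

\end{document}
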